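# Near-Optimal Greedy Steps in Every Tensor Mode via Matrix Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy low rank tensor learning repeatedly adds the rank-one unfolding that most reduces a multitask regression loss. In one mode this step is an eigenvalue problem. We ask how well it can be computed in the other two, where it maximizes a sum of generalized Rayleigh quotients, one per task. Suppose that the Gram matrices of the tasks agree up to a factor $\kappa$, and let $n$ bound the dimension and the number of tasks. A single eigenvector then attains a $1/\kappa$ fraction of the optimal decrease. We give a deterministic algorithm that attains a $1-\epsilon$ fraction in time $\exp(O(\kappa\log^2 n))$, for fixed $\epsilon$, any fixed rank and $\kappa\le n$. Under the Exponential Time Hypothesis, both guarantees are essentially optimal. For every fixed $\kappa>1$, any constant ratio better than $\kappa$ requires time $n^{\tilde\Omega(\log n)}$, and the factor $\kappa$ in the exponent is necessary as well.

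## 1 Introduction

Low rank tensors are a standard way to share information among related regression tasks. Bahadori, Yu and Liu [1] reduce cokriging and forecasting to one tensor least squares problem and fit it greedily. Each iteration asks for the best rank-one update of every unfolding and keeps the best of the three. They remark that their eigenvalue formula gives the optimum in just one mode, and they base their convergence analysis on that mode. This leaves a natural question: *can the step be carried out in the other two modes, and at what cost?*

In those modes the step maximizes a sum of generalized Rayleigh quotients. Local ascent methods for such sums go back at least to Kiers [2]. Optimality conditions and global algorithms are available for two quotients [3, 4], and the conditions extend to three quotients and certain further cases [5]. Sums of a fixed number of linear ratios have approximation schemes [6]. Exact optimization is NP-hard, since it contains weighted rank-one approximation [7]. For a growing number of quotients, we know of no earlier guarantee that improves on the eigenvector bound, nor of a proof that this bound is a barrier.

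In this paper we give both. For constant heterogeneity $\kappa$, the best polynomial-time ratio is exactly $\kappa$ under the Exponential Time Hypothesis (ETH), yet every ratio above $1$ is attainable in time $n^{O(\log n)}$. The same algorithm approximates the best update of any fixed rank in any mode, without exceeding that rank.

Our tools come largely from quantum information. We use matrix multiplicative weights [8], and the idea of describing a density matrix by a short list of a learner's mistakes [9]. Quasi-polynomial algorithms are known for certain bilinear objectives over density matrices [10, 11]. Those objectives have rank-one maximizers automatically, whereas a sum of ratios does not. We therefore add a move that suppresses the learner's second eigenvalue. The closest result in spirit is due to Gay et al. [12], who show by a bosonic argument that requiring a pure witness to pass many checks adds no power to QMA.

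Our lower bound adapts the uniformity test of Chen and Drucker [13] and birthday repetition [14]. Natarajan and Zhang [15] combined these to prove quasi-polynomial hardness for separable states. We need a version that gives the exact ratio $\kappa$ and the right dependence on $\kappa$, and we prove it in full.

## 2 Rayleigh quotient formulation for the greedy step

### 2.1 Three modes

Let $\mathcal W\in\mathbb R^{q\times p\times M}$ have slices $W_m\in\mathbb R^{q\times p}$. Given designs $Y_m$ and current residuals $R_m$, the loss in [1, Eq. (6)] after the update $\mathcal W$ is
$$\mathcal L(\mathcal W)=\sum_{m=1}^M\|W_mY_m-R_m\|_F^2 .$$
Put $\Sigma_m=Y_mY_m^\top$ and $G_m=R_mY_m^\top$, and assume $\Sigma_m\succ0$. The optimal decrease in mode $j$ is
$$\Delta_j(r)=\mathcal L(0)-\min\{\mathcal L(\mathcal W):\operatorname{rank}\mathcal W_{(j)}\le r\}.$$
The greedy algorithm uses $r=1$.

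For $d\times d$ matrices $A_m\succeq0$ and $C_m\succ0$, and for $r\le d$, define
$$f(V)=\sum_{m=1}^M\operatorname{tr}\big[(V^\top C_mV)^{+}\,V^\top A_mV\big],\qquad \mathrm{OPT}=\max_{V\in\mathbb R^{d\times r}}f(V).\tag{1}$$
For $r=1$ this is $\sum_m v^\top A_mv/v^\top C_mv$. An *$\alpha$-approximation* is a $V$ with $f(V)\ge\mathrm{OPT}/\alpha$.

**Lemma 1.** *We have $\Delta_j(r)=\mathrm{OPT}$ for the choices below. From any $V$, least squares gives an update of mode-$j$ rank at most $r$ that decreases the loss by $f(V)$.*

| Mode | $d$ | $A_m$ | $C_m$ |
|---|---|---|---|
| 1 | $q$ | $G_m\Sigma_m^{-1}G_m^\top$ | $I$ |
| 2 | $p$ | $G_m^\top G_m$ | $\Sigma_m$ |
| 3 | $pq$ | $\operatorname{vec}(G_m)\operatorname{vec}(G_m)^\top$ | $\Sigma_m\otimes I_q$ |

Appendix A has the proof. In mode 1 all denominators coincide, which is why an eigenvector suffices there.

### 2.2 Heterogeneity

We say that (1) has *heterogeneity* $\kappa$ if $C_0\preceq C_m\preceq\kappa C_0$ for all $m$ and a given $C_0\succ0$. The best $C_0$ can be found by semidefinite programming. Cokriging uses one design for all variables, so $\kappa=1$. In forecasting, $\kappa$ measures how much the lagged covariances differ between variables.

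After a change of basis, we assume throughout that
$$I\preceq C_m\preceq\kappa I,\qquad A:=\sum_mA_m\ne0,\qquad d\ge2 .$$
If $V$ has orthonormal columns, then
$$\kappa^{-1}\operatorname{tr}(V^\top AV)\le f(V)\le\operatorname{tr}(V^\top AV).$$
Hence the top $r$ eigenvectors of $A$ form a $\kappa$-approximation, and
$$\mathrm{OPT}\ge\|A\|_2/\kappa .\tag{2}$$

## 3 Quasi-polynomial search for low rank steps

The algorithm replaces $\operatorname{vec}(V)\operatorname{vec}(V)^\top$ by a density matrix $\rho$, here a positive definite $dr\times dr$ matrix of trace one. Define symmetric $r\times r$ matrices $D_m\succ0$ and a matrix $B$ by
$$\operatorname{tr}(ED_m)=\operatorname{tr}\big((E\otimes C_m)\rho\big)\ \text{ for all symmetric }E,\qquad B=\sum_mD_m^{-1}\otimes A_m .\tag{3}$$
The relaxed objective is $\operatorname{tr}(B\rho)$. For $r=1$ it equals $\sum_m\operatorname{tr}(A_m\rho)/\operatorname{tr}(C_m\rho)$.

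**Rounding a Density Matrix** The relaxation is not exact. Take three unit vectors $w_m\in\mathbb R^2$ at angles $0^\circ,60^\circ,120^\circ$, with $A_m=w_mw_m^\top$ and $C_m=I+(\kappa-1)A_m$ for $\kappa>1$. By strict concavity of $x/(1+(\kappa-1)x)$, the matrix $I/2$ beats every vector.

However, random sign rounding, as used in [16], loses little once the *second* eigenvalue of $\rho$ is small. The matrix need not be close to rank one. Write $\rho=\sum_i\lambda_iu_iu_i^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$, and set
$$\operatorname{vec}(V_\xi)=\sum_i\xi_i\sqrt{\lambda_i}\,u_i ,\tag{4}$$
where the $\xi_i$ are four-wise independent uniform signs. Such signs have a sample space of polynomial size.

**Lemma 2.** *If $\lambda_2\le\delta$ and $D_m\succeq I/(2r)$ for all $m$, then*
$$\mathbb E f(V_\xi)\ge\big(1-5\sqrt{r^3\kappa\delta}\big)\operatorname{tr}(B\rho).$$

We prove this in Appendix B.

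**Searching over Corrections** Let $x_*$ be a vectorized optimal solution. A density matrix can be inadequate in three ways: a denominator is wrong, the objective is too low, or $\lambda_2>\delta$. In each case, some quadratic form from a short list distinguishes $\rho$ from $x_*x_*^\top$. For the third case, the plane spanned by $u_1,u_2$ contains a direction orthogonal to $x_*$, although $\rho$ gives that direction weight above $\delta$. Finding it requires guessing only one angle. Algorithm 1 tries all these corrections.

---

**Algorithm 1** Search for a Low Rank Step

1. **Input:** $A_m,C_m,\kappa$, rank $r$, accuracy $\epsilon\in(0,1)$.
2. Set $\eta=\epsilon/13$, $\delta=\eta^2/(r^3\kappa)$ and $L=\lceil6\ln(dr)/\delta\rceil$.
3. Let $\mathcal N$ be a $1/(8\sqrt\kappa)$-net of the unit sphere of $\mathbb R^r$.
4. Explore to depth $L$ the tree with root $H=0$. At a node $H$, compute $\rho=e^H/\operatorname{tr}e^H$, its eigenvectors, and $B$. The children are:
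   - (a) $H\pm\eta\,(yy^\top\otimes C_m)/\kappa$, for $y\in\mathcal N$ and $m\le M$;
   - (b) $H\pm\eta\,B/\|B\|_2$;
   - (c) $H-z_iz_i^\top$, where $z_i=\cos(i\sqrt\delta)\,u_1+\sin(i\sqrt\delta)\,u_2$ and $0\le i\le\lceil\pi/\sqrt\delta\rceil$.
5. At every node, evaluate $f(V_\xi)$ for every $\xi$ in the sample space.
6. **Output:** the best $V_\xi$ found.

---

**Theorem 3.** *Algorithm 1 returns $V\in\mathbb R^{d\times r}$ with $f(V)\ge(1-\epsilon)\mathrm{OPT}$ in time*
$$\exp\Big(O\big(r^4\,\kappa\,\epsilon^{-2}\,\log d\,\log(2Mr\kappa/\epsilon)\big)\Big).$$

We count operations on real numbers and charge polynomial time for a symmetric eigendecomposition. The proof, in Appendix C, shows that the appropriate correction lowers the relative entropy of $x_*x_*^\top$ with respect to $\rho$ by at least $\delta/6$. That entropy starts at $\ln(dr)$.

**Trading Accuracy for Time** One can interpolate between the eigenvector and the full search. For $2\le\alpha\le\kappa$, raise every eigenvalue of $C_m$ below $\alpha/2$ to $\alpha/2$. This lowers $f$ by a factor of at most $\alpha/2$ and leaves heterogeneity $2\kappa/\alpha$. Theorem 3 with $\epsilon=1/2$ gives the following.

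**Corollary 4.** *For $r=1$ and $2\le\alpha\le\kappa$, an $\alpha$-approximation can be found in time $\exp\big(O((\kappa/\alpha)\log d\,\log(2M\kappa))\big)$.*

## 4 Lower bounds

By the sparsification lemma [17], ETH implies that satisfiability of 3CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.

**Theorem 5.** *Assume ETH. Consider (1) with $r=1$ and $d=M=n$, where each $A_m$ has rank at most one and each $C_m$ is diagonal with entries in $\{1,\kappa\}$.*

*(a) There is an absolute constant $c_0$ such that, for every fixed rational $\kappa>1$ and $1\le\alpha<\kappa$, no $\alpha$-approximation algorithm runs in time $\exp\big(\ln^2n/(\ln\ln n)^{c_0}\big)$.*

*(b) For all constants $c,\beta>0$ and $\alpha\ge1$, no $\alpha$-approximation algorithm for instances with $\kappa\le\ln^cn$ runs in time $\exp(\ln^{2+c-\beta}n)$.*

On these two families, Theorem 3 takes time $\exp(O(\ln^2n))$ and $\exp(O(\ln^{2+c}n))$, respectively. The hard instances are weighted rank-one matrix approximation problems with only two distinct weights.

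Appendix D contains the reduction. Its coordinates are lists of clauses with local assignments. The numerators reward vectors that are spread over all clauses, and the denominators charge $\kappa$ for pairs of lists that contradict each other.

The difficulty is not avoided by letting the greedy algorithm choose its mode, or by requiring the data to be a time series. We prove the next statement in Appendix E.

**Corollary 6.** *Both bounds of Theorem 5, with $n$ the input size, hold for approximating $\max_j\Delta_j(1)$ in the first iteration of the greedy algorithm of [1]. They hold even for VAR(1) forecasting without Laplacian regularization.*

## 5 Conclusion

We have determined, under ETH, the cost of one greedy step in low rank tensor learning. An eigenvector is the best polynomial-time choice in the worst case, and a nearly optimal step costs about $\exp(\kappa\log^2n)$. For constant $\kappa$, the ratios strictly between $1$ and $\kappa$ are therefore neither attainable in polynomial time nor NP-hard.

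These results are theoretical, and we do not propose Algorithm 1 as a practical solver. The lower bounds concern single steps, not the convergence of greedy methods. The optimal dependence on $\epsilon$ and $r$ remains open.

## A Proof of Lemma 1

*Proof.* The decrease in loss is
$$\sum_m\Big(2\langle W_m,G_m\rangle-\operatorname{tr}(W_m\Sigma_mW_m^\top)\Big).$$
Rank at most $r$ in modes 1, 2 and 3 means, respectively,
$$W_m=VU_m,\qquad W_m=U_mV^\top,\qquad\operatorname{vec}(W_m)=Vu_m,$$
where $V$ is shared and has $r$ columns. For fixed $V$, each summand is a concave quadratic in its own unconstrained factor. Its maximum is the $m$th term of (1), with the matrices in the table. $\square$

Note that $V(V^\top C_mV)^+V^\top=C_m^{-1/2}P_mC_m^{-1/2}$, where $P_m$ is the orthogonal projector onto the range of $C_m^{1/2}V$. Thus each term of $f$ depends only on the range of $V$, and is monotone in that range. In particular, OPT is attained on an $r$-dimensional subspace.

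## B Proof of Lemma 2

*Proof.* Let $x=\operatorname{vec}(V_\xi)$. For symmetric $S$, four-wise independence gives $\mathbb E\,x^\top Sx=\operatorname{tr}(S\rho)$ and
$$\operatorname{Var}(x^\top Sx)=4\sum_{i<j}\lambda_i\lambda_j(u_i^\top Su_j)^2\le4\delta\operatorname{tr}(S^2\rho).\tag{5}$$
The inequality uses $\lambda_j\le\lambda_2\le\delta$ for $j>i$. If $S\succeq0$, then $(u_i^\top Su_j)^2\le(u_i^\top Su_i)(u_j^\top Su_j)$, and the same identity gives
$$\mathbb E(x^\top Sx)^2\le3\big(\operatorname{tr}(S\rho)\big)^2.\tag{6}$$

Fix $m$ and write $D=D_m$. Put
$$\tilde V=V_\xi D^{-1/2},\qquad\tilde C=\tilde V^\top C_m\tilde V,\qquad\tilde A=\tilde V^\top A_m\tilde V.$$
By (3), $\mathbb E\tilde C=I$. Entry $(i,j)$ of $\tilde C$ equals $x^\top Sx$ for
$$S=(D^{-1/2}FD^{-1/2})\otimes C_m,\qquad F=\tfrac12(e_ie_j^\top+e_je_i^\top).$$
Since $D^{-1}\preceq2rI$ and $C_m^2\preceq\kappa C_m$, we have
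$$S^2\preceq2r\kappa\,(D^{-1/2}F^2D^{-1/2})\otimes C_m.$$
So (3) gives $\operatorname{tr}(S^2\rho)\le2r\kappa\operatorname{tr}F^2\le2r\kappa$. Summing (5) over the $r^2$ entries yields
$$\mathbb E\|\tilde C-I\|_F^2\le8r^3\kappa\delta.\tag{7}$$

The $m$th term of $f(V_\xi)$ is $\operatorname{tr}(\tilde C^+\tilde A)$. We have $\ker\tilde C\subseteq\ker\tilde A$, and $1/c\ge2-c$ for $c>0$. Therefore
$$\operatorname{tr}(\tilde C^+\tilde A)\ge\operatorname{tr}\big((2I-\tilde C)\tilde A\big)\ge\big(1-\|\tilde C-I\|_F\big)\operatorname{tr}\tilde A .$$
Here $\operatorname{tr}\tilde A=x^\top(D^{-1}\otimes A_m)x$. By Cauchy–Schwarz, (6) and (7), the right side has expectation at least
$$\big(1-\sqrt{24r^3\kappa\delta}\big)\operatorname{tr}\big((D^{-1}\otimes A_m)\rho\big).$$
Summing over $m$ completes the proof. $\square$

## C Proof of Theorem 3

*Proof.* Choose an optimal $V_*$ with $V_*^\top V_*=I/r$, so that $x_*=\operatorname{vec}(V_*)$ is a unit vector. The matrices $D_m^*=V_*^\top C_mV_*$ satisfy $I/r\preceq D_m^*\preceq\kappa I/r$. Define
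$$\Phi(H)=\ln\operatorname{tr}e^H-x_*^\top Hx_* .$$
Then $\Phi\ge0$ everywhere, and $\Phi(0)=\ln(dr)$.

**One update.** For $0\preceq Q\preceq I$, write $a=\operatorname{tr}(Q\rho)$ and $a_*=x_*^\top Qx_*$. The Golden–Thompson inequality $\operatorname{tr}e^{H+sQ}\le\operatorname{tr}(e^He^{sQ})$ and the bound $e^{sQ}\preceq I+(e^s-1)Q$ give
$$\Phi(H+sQ)-\Phi(H)\le(e^s-1)a-sa_* .\tag{8}$$
Call $Q$ a *mistake* if $|a-a_*|\ge2\eta a$. As $\eta\le1/2$, this implies $|a-a_*|\ge\eta a_*$. For a mistake, take $s=\pm\eta$ with the sign of $a_*-a$. Since $e^s-1\le s+s^2$,
$$\Phi(H+sQ)-\Phi(H)\le-\eta|a-a_*|+\eta^2a\le-\tfrac\eta2|a-a_*|\le-\tfrac{\eta^2}2a_* .\tag{9}$$

We claim that at every node, either some $V_\xi$ has value at least $(1-\epsilon)\mathrm{OPT}$, or some move lowers $\Phi$ by at least $\delta/6$.

**Moves (a).** For $Q=(yy^\top\otimes C_m)/\kappa$ we have $a=y^\top D_my/\kappa$ and $a_*=y^\top D_m^*y/\kappa\ge1/(r\kappa)$. If such a $Q$ is a mistake, (9) proves the claim. Otherwise, since $2\eta/(1-2\eta)\le3\eta$,
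$$|y^\top(D_m-D_m^*)y|\le3\eta\,y^\top D_m^*y\qquad\text{for all }y\in\mathcal N\text{ and all }m.$$
The map $y\mapsto(D_m^*)^{1/2}y/\|(D_m^*)^{1/2}y\|$ is a $2\sqrt\kappa$-Lipschitz bijection of the sphere, so it sends $\mathcal N$ to a $1/4$-net. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Applying this to $(D_m^*)^{-1/2}(D_m-D_m^*)(D_m^*)^{-1/2}$ gives
$$(1-6\eta)D_m^*\preceq D_m\preceq(1+6\eta)D_m^*.\tag{10}$$
In particular, $D_m\succeq I/(2r)$.

**Moves (b).** By (10) and (2),
$$x_*^\top Bx_*=\sum_m\operatorname{tr}(D_m^{-1}V_*^\top A_mV_*)\ge\frac{\mathrm{OPT}}{1+6\eta},\qquad\|B\|_2\le2r\|A\|_2\le2r\kappa\,\mathrm{OPT}.$$
Thus $Q=B/\|B\|_2$ has $a_*\ge1/(3r\kappa)$. If it is a mistake, (9) proves the claim. Otherwise
$$\operatorname{tr}(B\rho)\ge\frac{\mathrm{OPT}}{(1+2\eta)(1+6\eta)}\ge(1-8\eta)\mathrm{OPT}.\tag{11}$$

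**Moves (c).** Suppose $\lambda_2>\delta$. For some $\vartheta\in[0,\pi]$, the vector $\cos\vartheta\,u_1+\sin\vartheta\,u_2$ is orthogonal to $x_*$. Some $z_i$ lies within distance $\sqrt\delta/2$ of it. For $Q=z_iz_i^\top$ we then have $a>\delta$ and $a_*\le\delta/4$. By (8) with $s=-1$, the potential falls by at least $(1-e^{-1}-1/4)\delta>\delta/6$.

In the remaining case, $\lambda_2\le\delta$ and both (10) and (11) hold. Lemma 2 gives
$$\mathbb Ef(V_\xi)\ge(1-5\eta)(1-8\eta)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$
This proves the claim.

**Depth and time.** Follow improving moves from the root. If $L+1$ of them were available in succession, $\Phi$ would become negative. Hence a successful node occurs by depth $L$.

A normalized grid gives $|\mathcal N|\le(2r\kappa)^{O(r)}$, so each node has $(2Mr\kappa/\epsilon)^{O(r)}$ children. Each node costs polynomial time, and $L=O(r^3\kappa\epsilon^{-2}\log d)$. The stated bound follows. $\square$

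## D Proof of Theorem 5

We use Dinur's PCP theorem [18] in the regular form stated in [14]. There are constants $\gamma>0$ and $\nu\in\mathbb N$, and a polynomial-time map from 3CNF formulas with $s$ clauses to 3CNF formulas with $N\le s(\log s)^{O(1)}$ clauses, with these properties:

- Each clause has three distinct variables, and each variable occurs in exactly $\nu$ clauses.
- Satisfiable formulas map to satisfiable formulas.
- If the input is unsatisfiable, every assignment violates at least $\gamma N$ clauses of the output.

By taking disjoint copies we may assume $N\ge s$. All estimates are for large $N$.

### D.1 Construction

Put $b=\lceil7\ln N\rceil$. An *entry* is a pair $(x,a)\in[N]\times[7]$, consisting of a clause and one of its seven satisfying assignments, which we call the answer. A *block* is a sequence of $b$ entries. A *list* is a sequence of $t$ blocks, where $t=O(b\sqrt N)$ will be chosen later. There are $n=(7N)^{bt}$ lists. Two lists *conflict* if an entry of one and an entry of the other give different values to some variable.

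Let $J_k$ be the orthogonal projector onto the constant vectors of $\mathbb R^k$. Define
$$P_1=J_N\otimes J_7,\qquad P_0=I_N\otimes(I_7-J_7),\qquad P=(P_0+P_1)^{\otimes b}-P_0^{\otimes b},\qquad\Pi=P^{\otimes t}.$$
Since $P_0P_1=0$, the matrix $P$ is the sum of the mutually orthogonal projectors $P_{i_1}\otimes\cdots\otimes P_{i_b}$ with $(i_1,\ldots,i_b)\ne0$. So $\Pi$ is an orthogonal projector on $\mathbb R^n$ with rational entries.

For each list $\sigma$, let $A_\sigma=g_\sigma g_\sigma^\top$, where $g_\sigma=\Pi e_\sigma$. Let $C_\sigma$ be diagonal, with $\tau$th entry $\kappa$ if $\tau$ conflicts with $\sigma$ and $1$ otherwise. For a unit vector $v$,
$$f(v)=\sum_\sigma\frac{(\Pi v)_\sigma^2}{c_\sigma},\qquad c_\sigma=1+(\kappa-1)\sum_{\tau\text{ conflicts with }\sigma}v_\tau^2 .\tag{12}$$
The instance can be constructed in time $n^{O(1)}=2^{o(s)}$.

### D.2 Satisfiable formulas

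Let $a(x)$ be the restriction of a satisfying assignment to clause $x$. Put $h=N^{-1/2}\sum_xe_{(x,a(x))}$ and $v=h^{\otimes bt}$. We have $h^\top P_1h=1/7$ and $h^\top P_0h=6/7$, so
$$v^\top\Pi v=\big(1-(6/7)^b\big)^t\ge1-t/N.$$
No two lists in the support of $v$ conflict, so $c_\sigma=1$ on that support. By Cauchy–Schwarz,
$$\mathrm{OPT}\ge\sum_{\sigma\in\operatorname{supp}v}(\Pi v)_\sigma^2\ge(v^\top\Pi v)^2=1-o(1).\tag{13}$$

### D.3 Spread lists

Put $\omega=1/(bN)$. Call a random sequence of blocks *spread* if, conditioned on any value of the earlier blocks, a uniformly chosen entry of the next block has clause $x$ with probability at least $\omega$, for every $x$.

**Lemma 7.** *If $u$ is a unit vector in the range of $\Pi$, then the random list with law $(u_\sigma^2)_\sigma$ is spread.*

*Proof.* Fix all blocks but one. The corresponding fibre of $u$, if nonzero, normalizes to a unit vector $w$ in the range of $P$. The conditional law of the free block is $w^2$.

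Let a superscript $(i)$ denote action on entry $i$ of that block, and put $K_x=e_xe_x^\top\otimes I_7$. Then
$$(P_0+P_1)K_x(P_0+P_1)\succeq(P_0+P_1)(e_xe_x^\top\otimes J_7)(P_0+P_1)=P_1/N.$$
Also $(P_0+P_1)^{(i)}w=w$. Hence the probability that a uniform entry has clause $x$ is
$$\frac1b\sum_iw^\top K_x^{(i)}w\ge\frac1{bN}\sum_iw^\top P_1^{(i)}w\ge\omega .$$
The last step holds because each summand of $P$ has at least one factor $P_1$. Averaging over the later blocks finishes the proof. $\square$

**Lemma 8.** *Suppose the formula is unsatisfiable. Let $\sigma,\tau$ be independent spread sequences of $bk$ blocks, with $k\le N$. Let $S$ and $T$ be events of positive probability determined by $\sigma$ and $\tau$, respectively, and put $\mu=\gamma\Pr(S)\Pr(T)/6$. If $k\ge4/\mu^2$, then*
$$\Pr(S,\ T,\ \sigma\text{ conflicts with }\tau)\ge\frac{\mu^2k^2}{k^2+3N}.$$

*Proof.* **Extracting independent clauses.** Choose a uniform entry $(x,a)$ of block $i$ of $\sigma$. Let $p_i(x)\ge\omega$ be the probability of its clause given the earlier blocks. With probability $\omega/p_i(x)$ set $(X_i,a_i)=(x,a)$, and otherwise set $X_i=\bot$.

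Given all earlier blocks and choices, $X_i$ equals each clause with probability exactly $\omega$. So the $X_i$ are independent and identically distributed. Define $(X_j',a_j')$ from $\tau$ in the same way, with independent randomness.

Let $o(x,y)\le3$ be the number of variables shared by clauses $x$ and $y$, and let it be $0$ if either argument is $\bot$. For each clause $x$ we have $\sum_yo(x,y)=3\nu$. Put $Z=\sum_{i,j}o(X_i,X_j')$. Let $Z'\le Z$ count only the shared variables on which $a_i$ and $a_j'$ disagree. If $Z'>0$, the sequences conflict.

**Moments of $Z$.** We have $\lambda:=\mathbb EZ=(bk)^2\omega^2\cdot3\nu N=3\nu k^2/N$. Expand $Z^2$ over pairs $(i,j)$ and $(i',j')$.

- Terms with $i\ne i'$ and $j\ne j'$ contribute at most $\lambda^2$.
- Terms with $i=i'$ and $j=j'$ contribute at most $3\lambda$.
- Each of the other two types contributes at most $\lambda\cdot bk\cdot3\nu\omega\le3\nu\lambda$.

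Therefore
$$\mathbb EZ^2\le\lambda^2+9\nu\lambda.\tag{14}$$

**Disagreements.** Fix $i,j$. Draw an answer to $x$ from the law of $a_i$ given $X_i=x$ and $S$. Independently, draw an answer to $y$ from the law of $a_j'$ given $X_j'=y$ and $T$. Use an arbitrary law when the conditioning event is null. Let $e_{ij}(x,y)\le o(x,y)$ be the expected number of variables on which the two answers disagree.

Assign each variable by choosing uniformly one of its $\nu$ clauses $y$ and copying its value from a random answer to $y$ of the second kind. The resulting assignment violates at least $\gamma N$ clauses. Every answer to a violated clause disagrees with the assignment somewhere. Taking expectations gives
$$\sum_{x,y}e_{ij}(x,y)\ge\gamma\nu N.\tag{15}$$

**Conditioning on $S$ and $T$.** Put $\phi_i(x)=\Pr(S\mid X_i=x)$ and $\psi_j(y)=\Pr(T\mid X_j'=y)$. Then
$$\mathbb E[Z'1_S1_T]=\omega^2\sum_{i,j}\sum_{x,y}\phi_i(x)\psi_j(y)e_{ij}(x,y).\tag{16}$$
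Because the $X_i$ are independent, Bessel's inequality gives
$$\sum_{i,x}\omega\big(\phi_i(x)-\Pr(S)\big)^2\le\operatorname{Var}(1_S)\le1.$$
So the average of $|\phi_i(x)-\Pr(S)|$ over the $bkN$ pairs $(i,x)$ is at most $k^{-1/2}$. The same holds for $\psi$.

Since $e_{ij}\le o$, replacing $\phi_i(x)\psi_j(y)$ by $\Pr(S)\Pr(T)$ changes (16) by at most $2\lambda k^{-1/2}$. With (15), this gives
$$\mathbb E[Z'1_S1_T]\ge2\mu\lambda-2\lambda k^{-1/2}\ge\mu\lambda.$$
By Cauchy–Schwarz and (14), the probability in the lemma is at least $\mu^2\lambda/(\lambda+9\nu)$, which is the stated bound. $\square$

### D.4 Unsatisfiable formulas

Let $v$ be a unit vector with $g=\|\Pi v\|>0$, since otherwise $f(v)=0$. Put $u=\Pi v/g$, and draw $\sigma,\tau$ independently from $u^2$. They are spread by Lemma 7, and
$$u^\top v=g,\qquad f(v)=g^2\,\mathbb E[1/c_\sigma].\tag{17}$$

*Proof of part (a).* Take $k=\lceil\sqrt N\rceil$ and $t=\ell bk$, for a constant $\ell$. Split each list into $\ell$ groups of $bk$ blocks. Given the earlier groups of both lists, the next two groups are independent and spread. Lemma 8 with trivial events shows that they conflict with probability at least $\gamma^2/144$. Hence
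$$\Pr(\text{no conflict})\le\theta:=(1-\gamma^2/144)^\ell.$$

Let $\theta_\sigma$ be the probability of no conflict given $\sigma$. Let $m_\sigma$ be the sum of $v_\tau^2$ over the lists that conflict with $\sigma$. Splitting $u^\top v$ into nonconflicting and conflicting coordinates gives
$$g\le\sqrt{\theta_\sigma}+\sqrt{m_\sigma}.$$
By (12), $c_\sigma\ge\max(1,\kappa m_\sigma)$, so $g/\sqrt{c_\sigma}\le\sqrt{\theta_\sigma}+\kappa^{-1/2}$. Now (17) and Minkowski's inequality give
$$f(v)\le\big(\sqrt\theta+\kappa^{-1/2}\big)^2.$$
As $\alpha<\kappa$, a large constant $\ell$ makes this bound a constant strictly below $1/\alpha$. By (13), an $\alpha$-approximation decides satisfiability.

Finally, $\ln n=\Theta(\sqrt N\ln^3N)$. The running time in part (a) is therefore $\exp(O(N\ln^{6-c_0}N))$. This is $2^{o(s)}$ for a large enough absolute constant $c_0$, contradicting ETH. $\square$

*Proof of part (b).* Put
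$$\varepsilon=\frac1{4\alpha},\qquad k=\lceil N^{1/(2+c)}\rceil,\qquad t=bk,\qquad\kappa=1+\Big\lceil\frac{1200\,N}{\gamma^2\varepsilon^6k^2}\Big\rceil.$$
Then $\ln n=\Theta(k\ln^3N)$ and $\kappa=O(k^c)$, so $\kappa\le\ln^cn$.

Suppose that $f(v)\ge2\varepsilon$. By (17), $g^2\ge2\varepsilon$, and the event $S=\{c_\sigma\le1/\varepsilon\}$ has probability at least $\varepsilon$. Let $T=\{|v_\tau|\ge g|u_\tau|/2\}$. Since
$$g=u^\top v\le\sqrt{\Pr(T)}+g/2,$$
we have $\Pr(T)\ge\varepsilon/2$.

On $T$ we have $u_\tau^2\le2v_\tau^2/\varepsilon$. On $S$ we have $m_\sigma\le1/(\varepsilon(\kappa-1))$, with $m_\sigma$ as in part (a). Hence
$$\Pr(S,\ T,\ \text{conflict})\le\frac2{\varepsilon^2(\kappa-1)}\le\frac{\gamma^2\varepsilon^4k^2}{600N}.$$
On the other hand, Lemma 8 applies with $\mu\ge\gamma\varepsilon^2/12$. As $k^2\le N$, it bounds the same probability from below by $\gamma^2\varepsilon^4k^2/(576N)$. This is a contradiction.

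Thus $\mathrm{OPT}<1/(2\alpha)$, and by (13) an $\alpha$-approximation decides satisfiability. The running time in part (b) is $\exp\big(N^{1-\beta/(2+c)}(\ln N)^{O(1)}\big)=2^{o(s)}$, again contradicting ETH. $\square$

## E Proof of Corollary 6

*Proof.* Start from the instance in Appendix D and put $q=\lceil\kappa n\rceil$. Create one task for each pair $m=(i,\sigma)$ with $i\in[q]$, and give it the moments
$$\Sigma_m=C_\sigma,\qquad G_m=e_ig_\sigma^\top.$$
Lemma 1 and (2) give
$$\Delta_1(1)=\sum_\sigma g_\sigma^\top C_\sigma^{-1}g_\sigma\le n,\qquad\Delta_2(1)=q\,\mathrm{OPT}\ge n,\qquad\Delta_3(1)\le\max_{U\ne0}\frac{\|U\Pi\|_F^2}{\|U\|_F^2}=1 .$$
Hence $\max_j\Delta_j(1)=q\,\mathrm{OPT}$.

It remains to realize these moments by time series. A nonnegative rational $a/a'$ is a sum of polynomially many rational squares, obtained from the binary expansion of $aa'$. So we can construct a rational $Y_m$ with $Y_mY_m^\top=\Sigma_m$. Put $R_m=G_m\Sigma_m^{-1}Y_m$. Then $R_mY_m^\top=G_m$, and $R_mR_m^\top$ is diagonal with entries at most one. Choose a rational $Z_m$ with $Z_mZ_m^\top=I_q-R_mR_m^\top$.

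Build the series for variable $m$ in $\mathbb R^q\oplus\mathbb R^n$ as follows. For each column $y$ of $Y_m$, with matching column $w$ of $R_m$, append the observations $(0,y),(w,0),(0,0)$. For each column $z$ of $Z_m$, append $(z,0),(0,0)$. Pad with zeros to a common length. The VAR(1) regression then has Gram matrix and cross moment
$$\begin{pmatrix}I_q&0\\0&\Sigma_m\end{pmatrix},\qquad\begin{pmatrix}0&G_m\\0&0\end{pmatrix}.$$
The heterogeneity is still $\kappa$. Setting the coefficients outside the upper right block to zero increases neither the loss nor any mode rank, so the three optimal decreases are unchanged. The input has size $n^{\Theta(1)}$, and both lower bounds carry over after adjusting their constants. $\square$
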